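\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textit{#1.} }{\ \hfill\rule{0.3em}{0.5em}\par\medskip}
\def\E{{\rm E}}
\begin{document}

\title{Undecidability of Gittins Index Comparisons\\ for Finite-State Arms with Switch Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bao, Cai and Wu showed that the Gittins index rule remains optimal when an arm may be left only at restricted times, and asked how the indices can be computed for finite-state arms and for standard jobs. This paper shows that exact comparison of these indices is undecidable in both cases. Let switches be allowed at the even times, except that the date $2n$ is postponed to $2n+1$ for each $n$ in a fixed infinite set of density zero. Then no algorithm decides from the rewards whether the index of a certain fixed finite Markov chain exceeds $1/2$, and none finds an optimal first arm in a three-armed bandit. If a single date is postponed, the comparison is EXPTIME-complete for one fixed arm, the date in binary being the only input. The comparison is also undecidable for one fixed standard job whose preemptions are governed by a finite Markov chain given as input. For a fixed discount factor and a computable calendar, the indices of the Markov arms can still be approximated to any accuracy.
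\end{abstract}

\section{Introduction}

In a multi-armed bandit (MAB) process, one resource is shared over time among independent arms so as to maximize the expected discounted reward. The index theorem (Gittins, 1979) solves this problem by attaching a number to each arm and operating an arm whose number is largest. Its practical value rests on a second fact: for arms with finitely many states, these numbers can be computed and compared.

This paper examines that second fact for the restricted multi-armed bandit (RMAB) processes of Bao, Cai and Wu (2018). There each arm has a set of feasible times, measured on its own clock, and can be left only at those times. Building on El Karoui and Karatzas (1994) and Kaspi and Mandelbaum (1998), they proved that an index rule is again optimal. Their concluding section poses the computation of the new indices as a challenge, even for finite-state Markov or semi-Markov arms and for standard jobs. We show that their theorem cannot be supplemented by an exact algorithm in any of these cases.

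For \textit{unrestricted} finite-state arms the computation is well understood. Chen and Katehakis (1986) reduced it to linear programming, Ni\~no-Mora (2007) gave a fast cubic algorithm, and Gast et al.\ (2022) a subcubic one. Under restrictions generated by Poisson intervention times, P\'erez and Yamazaki (2023) and Noba et al.\ (2026) obtained semi-explicit indices for L\'evy and diffusion arms.

The known \textit{lower bounds} concern other control problems. Restless bandits are PSPACE-hard (Papadimitriou and Tsitsiklis, 1999), and partial observation leads to undecidability (Madani et al., 2003). A stopping problem with prescribed expected duration is equivalent to the Positivity problem for linear recurrences (Chatterjee and Doyen, 2021). In nonhomogeneous Markov decision processes, no finite part of the data need determine an optimal first decision (see Cheevaprawatdomrong et al., 2007). That obstacle is a lack of information, whereas here all the data are known. The closest result is that of Balaji et al.\ (2019): finding an optimal first action in a Markov decision process with a binary horizon is EXPTIME-complete. Their process is part of the input, and their reduction takes maxima of two continuation values. A stopping problem only compares one continuation value with zero. Its backward induction is a network of positive parts with nonnegative weights, and such networks cannot even approximate the maximum of two numbers (Bakaev et al., 2025). The classical simulations of Turing machines by piecewise affine maps (Koiran et al., 1994; Siegelmann and Sontag, 1995) are not monotone, so they do not apply either.

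The restrictions we need are mild. Consider a project that evolves as a finite Markov chain and may be set aside only at reviews, which are held after every second day of work. Occasionally a review is held one day late, say the $n$th review whenever $n$ is a square. This calendar is deterministic, it is the same for all projects, and it never binds the resource for more than three days. It is nevertheless enough to make the index rule noncomputable.

The contributions are as follows. They hold for each fixed rational discount factor in $(0,1)$.
\begin{enumerate}
\item[(1)] For every infinite set of postponed reviews with unbounded gaps, it is undecidable whether an index exceeds $1/2$, and no algorithm finds an optimal first arm among three. The transition matrix is fixed and only the rewards vary (Theorem \ref{thm:calendar}). Among sets of postponements of density zero, the comparison is thus decidable exactly for the finite ones.
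\item[(2)] For one fixed arm with only its $N$th review postponed, the comparison is EXPTIME-complete in the binary input $N$. If $N$ is geometrically distributed and announced in advance, and the rewards are the input, it is undecidable (Theorem \ref{thm:single}). In contrast, when one review of a fixed arm is only cancelled or only added, the answer is eventually periodic in $N$ (Proposition \ref{prop:onesided}).
\item[(3)] The comparison is undecidable for a standard job with a fixed processing time distribution, when the input is an independent finite Markov chain that determines when the job may be preempted (Theorem \ref{thm:job}).
\end{enumerate}
All three follow from one construction, in which backward induction for a stopping problem runs an arbitrary queue machine. They concern exact comparisons and exactly optimal decisions. Approximation on a given calendar is easy (Lemma \ref{lem:upper}).

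Section \ref{sec:model} specifies the model. Section \ref{sec:single} recalls the stopping problem of a single arm and gives the construction. Section \ref{sec:lower} derives the lower bounds, and Section \ref{sec:concl} discusses their scope.

\section{Model Specification}\label{sec:model}

Write $\mathbb N=\{1,2,\dots\}$, and fix a rational discount factor $\gamma=e^{-\beta}\in(0,1)$. We use the following special case of the RMAB model.

\begin{enumerate}
\item \textbf{Arms.} A finite-state arm $(P,r,i_0)$ is an observed Markov chain $Y_0=i_0,Y_1,\dots$ on a finite set, with a rational transition matrix $P$ and rational rewards $r(i)\in[0,1]$. After $u$ units of operation it pays at rate $r(Y_{\lfloor u\rfloor})$. Different arms are independent, and an arm that is not operated is frozen.

\item \textbf{Restrictions.} A \textit{calendar} is a set ${\cal M}\subset\{0,1,\dots,\infty\}$ containing $0$ and $\infty$. A stopping time is \textit{feasible} if its values lie in $\cal M$. For $A\subset\mathbb N$, let $a_n=1$ if $n\in A$ and $a_n=0$ otherwise, so that $a_0=0$. The calendar with postponements $A$ is
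\[
{\cal M}_A=\{2n+a_n:n\geq0\}\cup\{\infty\}.
\]

\item \textbf{Index.} The index of the arm at time $0$ is
\begin{equation}\label{eq:index}
\nu=\sup_{\tau>0\text{ feasible}}\frac{\E\big[\sum_{t<\tau}\gamma^tr(Y_t)\big]}{\E\big[\sum_{t<\tau}\gamma^t\big]}.
\end{equation}
This is $\beta M_0$ in Definition 4.1 of Bao et al.\ (2018).

\item \textbf{Policies and objective.} A policy selects an arm on the basis of the past, operates it until its next feasible time, and then selects again. It seeks to maximize the expected total discounted reward. We drop the constant factor $(1-\gamma)/\beta$, so a reward rate earned during $[t,t+1)$ has weight $\gamma^t$.
\end{enumerate}

Some remarks on this formulation follow.
\begin{enumerate}[(a)]
\item Bao et al.\ assume quasi-left-continuous filtrations. To meet this assumption, disclose $Y_{t+1}$ at time $t+U_t$, where the $U_t$ are uniform on $(0,1)$ and independent of each other and of $Y$. The disclosures form a marked point process with continuous compensator, whose augmented filtration is quasi-left-continuous. At integer times the only extra information is independent noise, so no value or index changes.
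\item We say that $A$ \textit{has unbounded gaps} if it is infinite and the differences of its consecutive elements are unbounded. Every infinite set of density zero has this property, for example the squares, the primes and the powers of two.
\item Numbers are written in binary, and running times refer to deterministic multitape Turing machines. EXPTIME is the class of problems solvable in time $2^{p(n)}$ for a polynomial $p$ of the input length $n$. Completeness is under polynomial-time many-one reductions.
\item A Markov chain is a semi-Markov process with unit sojourn times, so our lower bounds cover semi-Markov arms. Standard jobs are defined in Section \ref{sec:job}.
\end{enumerate}

\section{Computation by a Single-Arm Process}\label{sec:single}

Section \ref{sec:stop} collects standard facts on the stopping problem behind \eqref{eq:index}. Section \ref{sec:queue} introduces the machines to be simulated, and Section \ref{sec:sim} simulates them. Positive parts of vectors are taken coordinatewise.

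\subsection{Optimal stopping on a calendar}\label{sec:stop}

For a charge $\theta$ per unit of operation, define
\[
C(\theta)=\sup_{\tau>0\text{ feasible}}\E\Big[\sum_{t<\tau}\gamma^t\big(r(Y_t)-\theta\big)\Big].
\]
The denominator in \eqref{eq:index} lies between $1$ and $1/(1-\gamma)$. Hence
\begin{equation}\label{eq:sign}
\operatorname{sign}(\nu-\theta)=\operatorname{sign}C(\theta)\quad\text{and}\quad|\nu-\theta|\leq|C(\theta)|.
\end{equation}
Put $Lv=r-\theta+\gamma Pv$. By discounted dynamic programming (Puterman, 1994, Chapter 6), the optimal net values $V_t$ from time $t$ onwards are the unique bounded solution of
\begin{equation}\label{eq:bellman}
V_t=\begin{cases}(LV_{t+1})^+,&t\in{\cal M},\\ LV_{t+1},&t\notin{\cal M},\end{cases}
\qquad\text{and}\qquad C(\theta)=(LV_1)(i_0).
\end{equation}
This gives the following upper bounds.

\begin{lemma}\label{lem:upper}
Consider a finite-state arm with calendar ${\cal M}_A$, and a rational $\theta$.
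\begin{enumerate}[(a)]
\item Given the first $O(m)$ terms of $(a_n)$, the index can be computed to within $2^{-m}$ in time polynomial in $m$ and the size of the arm.
\item If $(a_n)$ is a fixed eventually periodic sequence, the sign of $\nu-\theta$ can be computed in polynomial time.
\item If $A=\{N\}$, this sign can be computed in time polynomial in $N$ and the sizes of the arm and of $\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $\theta\in[0,1]$, replacing $V_H$ by $0$ in \eqref{eq:bellman} changes $C(\theta)$ by at most $\gamma^H/(1-\gamma)$. So $O(m)$ steps give $C(\theta)$ to within $2^{-m-1}$. By \eqref{eq:sign}, this either determines the sign of $\nu-\theta$ or shows that $|\nu-\theta|\leq2^{-m}$. Now use bisection.

(b) Adjoin to the state a finite clock that records the position in the calendar. Then \eqref{eq:bellman} is the optimality equation of a finite discounted Markov decision process, which is solved by linear programming.

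(c) The vector $V_{2N+2}$ is found as in (b). The remaining $O(N)$ steps are carried out exactly, on rationals whose length is polynomial in the stated quantities.
\end{proof}

\subsection{Queue machines}\label{sec:queue}

\begin{definition}
A queue machine has a finite set $Q$ of control states, an initial state $q_0$, a finite alphabet $\Gamma$, and a map $\delta$ that assigns to each $(q,d)\in Q\times\Gamma$ a state and a nonempty word. A configuration is a pair $(q,w)$ with $w$ a nonempty word. If $\delta(q,d)=(q',v)$, the successor of $(q,dw')$ is $(q',w'v)$.
\end{definition}

We write $q_k$ for the control state after $k$ steps from $(q_0,w)$. The universality of such machines is classical (see Shepherdson and Sturgis, 1963). We include a proof because we need a queue that never shrinks, and exact timing. Our Turing machines have two-way infinite tapes, start with all heads on the blank position just left of the input, and repeat their configuration forever once they halt.

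\begin{lemma}\label{lem:queue}
For every multitape Turing machine $\cal T$ there are a queue machine and a computable map from inputs of $\cal T$ to initial words with the following property. The run of the queue machine splits into finite passes. After $j$ passes, and until the next pass is complete, its control state records the state of $\cal T$ after $j$ steps. On the empty input, the first $j$ passes take exactly $j(j+1)$ steps.
\end{lemma}

\begin{proof}
A \textit{cell} lists the symbols of all tapes at one position and the heads located there. At the start of a pass the word is $c_1\cdots c_m\#$, where the cells cover all heads and nonblank symbols. Cells outside this range are empty. The control stores the state of $\cal T$ and the scanned symbols. Given these, the updated cell $c_i'$ depends only on $c_{i-1},c_i,c_{i+1}$.

The control remembers the last two cells read in the pass. On reading $c_i$ it appends $c'_{i-1}$, and on reading $\#$ it appends $c'_mc'_{m+1}\#$. It notes the symbols under the heads in the cells it appends, and it updates the stored state and scanned symbols on reading $\#$. The initial word consists of the cell with the heads, the input cells and $\#$. Each pass lengthens the word by two. So on the empty input the $j$th pass takes $2j$ steps.
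\end{proof}

\subsection{A stopping recursion that runs a queue machine}\label{sec:sim}

As in Siegelmann and Sontag (1995), a word will be stored as a number with widely spaced digits. The difficulty is to branch on the leading digit using nonnegative weights only. For this we store concave quadratic functions of the number rather than the number itself. Removing the wrong digit then makes every stored quantity negative, and the option to stop erases that branch. The device is related to the lifting of points to a paraboloid in computational geometry (Edelsbrunner and Seidel, 1986), and in spirit to Smale's (1976) embedding of arbitrary dynamics in competitive systems.

Fix a queue machine with $\Gamma=\{0,\dots,|\Gamma|-1\}$, and let $K=10|\Gamma|$. For a word $w=d_1\cdots d_l$, possibly empty, put
\[
x(w)=\sum_{j=1}^l10d_jK^{-j}\in[0,1),\qquad y(w)=K^{-l}\in(0,1].
\]
Then $x(wv)=x(w)+y(w)x(v)$ and $y(wv)=y(w)y(v)$. For $s\in[-3,3]^4$, define
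\[
p_s(x,y)=14-x^2+s_1x+s_2y+s_3xy+s_4y^2,
\]
and abbreviate $p_s(w)=p_s(x(w),y(w))$. For $y\in[0,1]$ we have
\begin{equation}\label{eq:range}
1\leq p_s(x,y)\leq26\ \text{ if }x\in[0,1],\qquad p_s(x,y)\leq20+6|x|-x^2<0\ \text{ if }|x|\geq9.
\end{equation}

\begin{lemma}\label{lem:pull}
Let $\delta(q,d)=(q',v)$, and let $s\in[-3,3]^4$ be rational. There are a rational $\tilde s\in[-3,3]^4$ and a rational $b>0$ such that, for every letter $d_0$ and word $w'$,
\[
K^2p_{\tilde s}(d_0w')-b\quad\begin{cases}=p_s(w'v),&d_0=d,\\ <0,&d_0\neq d.\end{cases}
\]
\end{lemma}

\begin{proof}
Put $\alpha=10d/K$, $\mu=x(v)$ and $\chi=Ky(v)$. All three lie in $[0,1]$, the last because $v$ is nonempty. Let
\[
f(x,y)=\big(K(x-\alpha+\mu y),\ \chi y\big).
\]
For $w=d_0w'$, the concatenation formulas give
\[
f(x(w),y(w))=\big(10(d_0-d)+x(w'v),\ y(w'v)\big).
\]
The value of $p_s$ at this point is $p_s(w'v)$ if $d_0=d$. Otherwise the first coordinate has absolute value at least $9$, and the value is negative by \eqref{eq:range}.

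Expanding the composition gives $p_s\circ f=K^2p_{\tilde s}-b$, where
\begin{align*}
\tilde s_1&=2\alpha+\frac{s_1}{K},&
\tilde s_2&=2\alpha\mu+\frac{\mu s_1-\chi\alpha s_3}{K}+\frac{\chi s_2}{K^2},\\
\tilde s_3&=-2\mu+\frac{\chi s_3}{K},&
\tilde s_4&=-\mu^2+\frac{\chi\mu s_3}{K}+\frac{\chi^2s_4}{K^2},
\end{align*}
and $b=14K^2-14+K^2\alpha^2+K\alpha s_1$. Since $K\geq10$, each $|\tilde s_l|$ is at most $2+9/K<3$, and $b\geq14K^2-14-3K>0$.
\end{proof}

Because $p_s$ is affine in $s$, it suffices to store its values at the sixteen vertices $\Sigma=\{-3,3\}^4$. Let $J$ be the disjoint union of $\Sigma$ and $Q\times\Gamma\times\Sigma$. Give $s\in\Sigma$ the \textit{label} $(q_0,s)$, and give $(q,d,s)$ the label $(q',s)$, where $q'$ is the state in $\delta(q,d)$. A vector $h\in\mathbb R^J$ \textit{represents} a configuration $(q,w)$ if, for each $s\in\Sigma$, exactly one coordinate with label $(q,s)$ equals $p_s(w)$, and all the remaining coordinates are zero.

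\begin{lemma}\label{lem:step}
There are a nonnegative rational matrix $W$ and a nonnegative rational vector $b$, whose rows indexed by $\Sigma$ are zero, such that whenever $h$ represents a configuration, $(Wh-b)^+$ represents its successor.
\end{lemma}

\begin{proof}
For $i=(q,d,s)$, take $\tilde s$ and $b_i$ from Lemma \ref{lem:pull}. The weights
\[
\lambda_i(s')=\prod_{l=1}^4\Big(\frac12+\frac{s'_l\tilde s_l}{18}\Big),\qquad s'\in\Sigma,
\]
form a probability distribution with mean $\tilde s$, so $\sum_{s'}\lambda_i(s')p_{s'}=p_{\tilde s}$. Set $W_{ij}=K^2\lambda_i(s')$ if $j$ has a label $(q,s')$ with this same $q$, and $W_{ij}=0$ otherwise.

Let $h$ represent $(\bar q,d_0w')$, and let $\delta(\bar q,d_0)=(q',v)$. If $q\neq\bar q$, then $(Wh-b)_i=-b_i<0$. If $q=\bar q$, then $(Wh-b)_i=K^2p_{\tilde s}(d_0w')-b_i$. By Lemma \ref{lem:pull} and \eqref{eq:range}, the positive coordinates of $Wh-b$ are exactly the $(\bar q,d_0,s)$ with $s\in\Sigma$. They have labels $(q',s)$ and values $p_s(w'v)$, as required.
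\end{proof}

The matrix $W$ has large entries, while a discounted problem is a contraction. The next result rescales the simulation and lets every element of $A$ restart it. Consider the recursion
\begin{equation}\label{eq:rec}
u_{n-1}=\big(Bu_n+c^{a_n}\big)^+,\qquad n\geq1,
\end{equation}
where $c^0,c^1$ are two vectors and $B$ is a nonnegative matrix with row sums less than one. By contraction it has a unique bounded solution. For this solution write
\[
R=Bu_1+c^{a_1}.
\]

\begin{proposition}\label{prop:sim}
Let a queue machine, subsets $Q_1,Q_2\subset Q$ and a rational $\varepsilon\in(0,1)$ be given. There are a finite set $I$ with distinguished elements $o_0,o_1,o_2$, a nonnegative rational $I\times I$ matrix $B$ with row sums at most $\varepsilon$, and a computable map from initial words $w$ to vectors $c^0,c^1\in\mathbb Q^I$, such that the following hold.
\begin{enumerate}[(a)]
\item For every $A\subset\mathbb N$ and $j=0,1,2$, we have $R(o_j)\geq0$.
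\item If $A=\{N\}$ with $N\geq2$, then $R(o_0)>0$ if and only if $q_{N-2}\in Q_1$.
\item If $A$ has unbounded gaps and $j\in\{1,2\}$, then $R(o_j)>0$ if and only if $q_k\in Q_j$ for some $k\geq0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $I=J\cup\{*,o_0,o_1,o_2\}$. For $j=1,2$, let $J_j\subset J$ consist of the coordinates whose label has its state in $Q_j$. For a rational $\kappa>0$, define $B$ by
\begin{align*}
(Bu)(i)&=\kappa\sum_{l\in J}W_{il}u(l)+\kappa b_iu(*)\quad(i\in J),& (Bu)(*)&=\kappa u(*),\\
(Bu)(o_j)&=\kappa u(o_j)+\kappa\sum_{i\in J_j}u(i)\quad(j=1,2),& (Bu)(o_0)&=\kappa\sum_{i\in J_1}u(i).
\end{align*}
Choose $\kappa$ so small that all row sums are at most $\varepsilon$. In particular $\kappa<1$. Define $c^0$ and $c^1$ by
\[
\begin{array}{c|cccc}
 &s\in\Sigma&i\in J\setminus\Sigma&*&o_0,o_1,o_2\\ \hline
c^0&0&-\kappa b_i&1-\kappa&0\\
c^1&p_s(w)&-26&-26&0
\end{array}
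\]
Let $h_0$ equal $p_s(w)$ at $s\in\Sigma$ and zero elsewhere on $J$, and put $h_{k+1}=(Wh_k-b)^+$. By Lemma \ref{lem:step}, $h_k$ represents the configuration after $k$ steps.

Let $k(n)=\inf\{k\geq0:n+k+1\in A\}$. We claim that
\begin{equation}\label{eq:solution}
u_n|_J=\kappa^{k(n)}h_{k(n)},\qquad u_n(*)=1-\kappa^{k(n)},
\end{equation}
where the right sides are read as $0$ and $1$ if $k(n)=\infty$. The equations on $J\cup\{*\}$ do not involve the other coordinates, and the proposed values lie in $[0,26]$. By uniqueness, it is enough to check that they satisfy \eqref{eq:rec}.

If $n\in A$, then $k(n-1)=0$. On $J\cup\{*\}$ we have $Bu_n\leq26\varepsilon$, and on $\Sigma$ we have $Bu_n=0$. So $(Bu_n+c^1)^+$ equals $h_0$ on $J$ and $0$ at $*$, as claimed. If $n\notin A$ and $k=k(n)$ is finite, then $k(n-1)=k+1$ and
\[
(Bu_n+c^0)|_J=\kappa^{k+1}(Wh_k-b),\qquad(Bu_n+c^0)(*)=1-\kappa^{k+1}.
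\]
Their positive parts are the claimed values. If $n\notin A$ and $k(n)=\infty$, the two left sides equal $0$ and $1$. This proves \eqref{eq:solution}.

Since $u_n\geq0$, the equations for the remaining coordinates give
\[
R(o_0)=\kappa\sum_{i\in J_1}u_1(i),\qquad R(o_j)=\sum_{n\geq1}\kappa^n\sum_{i\in J_j}u_n(i)\quad(j=1,2),
\]
and (a) follows. By \eqref{eq:solution} and \eqref{eq:range}, the sum $\sum_{i\in J_j}u_n(i)$ is positive exactly when $k(n)$ is finite and $q_{k(n)}\in Q_j$. If $A=\{N\}$, then $k(1)=N-2$, which gives (b). If $A$ has unbounded gaps, then $k(n)$ takes every nonnegative integer value as $n$ ranges over $\mathbb N$, which gives (c).
\end{proof}

\section{Lower Bounds for RMAB Processes}\label{sec:lower}

We now realize \eqref{eq:rec} by restricted arms. Let $\cal U$ be a Turing machine that runs its input, regarded as a program, on that same input, and accepts or rejects if the program does. The usual diagonal argument gives the following fact.
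\begin{quote}
$(\dagger)$ No algorithm halts on all inputs, answers ``yes'' whenever $\cal U$ accepts, and answers ``no'' whenever $\cal U$ rejects.
\end{quote}
Indeed, a program that rejects on ``yes'' and accepts on ``no'' would give a contradiction on its own code. The \textit{universal data} are the $I,B,c^0,c^1$ obtained by applying Lemma \ref{lem:queue} to $\cal U$ and then Proposition \ref{prop:sim}, with $Q_1$ and $Q_2$ the control states that record acceptance and rejection. Only $c^1$ depends on the input of $\cal U$.

\subsection{A fixed calendar}

\begin{theorem}\label{thm:calendar}
There is a finite rational transition matrix $P$, with states $o_1$ and $o_2$, such that the following hold for every $A\subset\mathbb N$ with unbounded gaps.
\begin{enumerate}[(a)]
\item No algorithm decides, given $r$, whether the arm $(P,r,o_1)$ with calendar ${\cal M}_A$ has index greater than $1/2$.
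\item Consider the bandit formed by $(P,r,o_1)$, $(P,r,o_2)$ and an arm with constant reward rate $1/2$, each with calendar ${\cal M}_A$. No algorithm, given $r$, always outputs an arm with which some optimal policy starts.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the universal data with $\varepsilon=\gamma^2/2$. Lemma \ref{lem:arm} below turns them into a fixed matrix $P$ and a reward vector $r$ computable from the input of $\cal U$. Let $C_j$ be the value $C(1/2)$ of the arm $(P,r,o_j)$. By that lemma and Proposition \ref{prop:sim}, we have $C_1>0=C_2$ if $\cal U$ accepts, and $C_2>0=C_1$ if it rejects. So (a) follows from \eqref{eq:sign} and $(\dagger)$. By Lemma \ref{lem:first} below, every optimal policy starts with the first arm in the former case and with the second arm in the latter. So (b) also follows from $(\dagger)$.
\end{proof}

\begin{lemma}\label{lem:arm}
Let $B$ be a nonnegative rational $I\times I$ matrix with row sums at most $\gamma^2/2$, and let $c^0,c^1\in\mathbb Q^I$. One can compute a transition matrix $P$ on a finite set containing $I$, rewards $r$ in $[0,1]$, and a number $\lambda>0$, all rational, with $P$ depending only on $B$, such that the following holds. For every $A\subset\mathbb N$ and $i\in I$, the arm $(P,r,i)$ with calendar ${\cal M}_A$ has $C(1/2)=\lambda R(i)$.
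\end{lemma}

\begin{proof}
Use four states $i,i',\hat\imath,\hat\imath'$ for each $i\in I$, and an absorbing state $\partial$. The moves $i\to i'$ and $\hat\imath\to\hat\imath'\to\partial$ have probability one. From $i'$ the chain moves to $j\in I$ with probability $B_{ij}/\gamma^2$, to $\hat\imath$ with probability $1/2$, and otherwise to $\partial$. With $e_i=2(c^1_i-c^0_i)/\gamma^2$, define net rewards by
\[
\tilde r(i)=\tilde r(\partial)=0,\qquad\tilde r(i')=c_i^0/\gamma,\qquad\tilde r(\hat\imath)=e_i,\qquad\tilde r(\hat\imath')=-e_i^+/\gamma.
\]
Put $r=1/2+\lambda\tilde r$, with $\lambda$ small enough that $0\leq r\leq1$. By homogeneity, we may solve \eqref{eq:bellman} with $\tilde r$ in place of $r-1/2$ and multiply by $\lambda$ at the end.

Clearly $V_t(\partial)=0$. Consider the state $\hat\imath$ at time $2n$. If $a_n=0$, stopping is allowed at $2n$ but not at $2n+1$, so its value is $(e_i-e_i^+)^+=0$. If $a_n=1$, the permissions are reversed and its value is $e_i+(-e_i^+)^+=e_i$. Thus $V_{2n}(\hat\imath)=a_ne_i$, whatever the sign of $e_i$.

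It follows that continuing for two steps from state $i$ at time $2n-2$ is worth
\[
c_i^0+\sum_{j\in I}B_{ij}V_{2n}(j)+\frac{\gamma^2}{2}a_ne_i=\big(BV_{2n}|_I+c^{a_n}\big)_i.
\]
Exactly one of the times $2n-2$ and $2n-1$ is feasible, and the step between them is deterministic and has net reward zero. So $V_{2n-2}(i)$ is the positive part of this expression. Hence $V_{2n}|_I$ is the bounded solution of \eqref{eq:rec}. Finally $1\notin{\cal M}_A$, so continuing at time $0$ is worth $(Bu_1+c^{a_1})_i=R(i)$.
\end{proof}

The next proof uses the level-set argument of Bao et al.\ (2018, Lemma 3.4).

\begin{lemma}\label{lem:first}
In the bandit of Theorem \ref{thm:calendar}(b), if $C_1>0=C_2$, then every optimal policy starts with the first arm. The same holds with the first two arms exchanged.
\end{lemma}

\begin{proof}
Subtracting $1/2$ from all reward rates changes the objective by a constant. Operating the first arm up to a feasible stopping time, and the constant arm afterwards, then gives values arbitrarily close to $C_1$.

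Now fix a policy and an arm $j\in\{1,2\}$, and condition on the entire paths of the other arms. Let $\zeta_t$ be the time at which arm $j$ begins its $(t+1)$th unit of operation. Put $\xi_t=\gamma^{\zeta_t-t}$, with $\xi_t=0$ if this never happens. Under the conditioning, $\xi_t$ is a function of the states $Y_0,\dots,Y_t$ of arm $j$. It is nonincreasing, and $\xi_t=\xi_{t-1}$ unless $t\in{\cal M}_A$. So for $0<z<\xi_0$, the time $\tau_z=\inf\{t:\xi_t\leq z\}$ is a positive feasible stopping time. The conditional expected net reward from arm $j$ is therefore
\[
\E\Big[\sum_{t\geq0}\gamma^t\xi_t\big(r(Y_t)-\tfrac12\big)\Big]
=\int_0^{\xi_0}\E\Big[\sum_{t<\tau_z}\gamma^t\big(r(Y_t)-\tfrac12\big)\Big]dz\leq\xi_0C_j.
\]
If the policy does not start with the first arm, then $\xi_0\leq\gamma^2$ for that arm. Its total net reward is then at most $\gamma^2C_1<C_1$.
\end{proof}

Together with Lemma \ref{lem:upper}(b), the theorem settles the case of rare postponements completely.

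\begin{corollary}
Fix $A\subset\mathbb N$ of density zero. The problem of deciding whether a given finite-state arm with calendar ${\cal M}_A$ has index greater than a given rational is solvable in polynomial time if $A$ is finite, and is undecidable if $A$ is infinite.
\end{corollary}

\subsection{A single postponement}

Part (b) of the next theorem uses a random feasible set, as the RMAB model allows. The index is still given by \eqref{eq:index}, with stopping times that may use the announcement.

\begin{theorem}\label{thm:single}\hfill
\begin{enumerate}[(a)]
\item There is one finite-state arm for which the set
\[
\{N\geq2:\text{the index under }{\cal M}_{\{N\}}\text{ exceeds }1/2\}
\]
is EXPTIME-complete, with $N$ written in binary. No multitape Turing machine decides this set in $O(N^{1/5})$ steps.
\item Let $N$ be independent of the chain, with $\Pr(N=n)=2^{1-n}$ for $n\geq2$, and let it be disclosed together with $Y_1$. There are a fixed $P$ and a fixed initial state for which no algorithm decides, given $r$, whether the index under ${\cal M}_{\{N\}}$ exceeds $1/2$.
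\end{enumerate}
\end{theorem}

\begin{proof}
(a) Membership in EXPTIME is Lemma \ref{lem:upper}(c). For the lower bounds we first choose a set $D\subset\mathbb N$. By padding, some EXPTIME-complete language is decidable in time $O(2^{n/2})$ on inputs of length $n$. By the time hierarchy theorem (Hennie and Stearns, 1966), some language is decidable in time $O(2^{0.9n})$ but not in time $O(2^{0.85n})$. Encode a binary string $\sigma$ of the first language by the integer with digits $1\sigma0$, and one of the second by $1\sigma1$. The resulting set $D$ is EXPTIME-hard, and whether $m\in D$ is decidable in time $O(m^{0.9})$ but not in time $O(m^{0.85})$.

Let $\cal T$ run on the empty input in phases $m=1,2,\dots$, where phase $m$ lasts exactly $\Lambda m$ steps for a fixed integer $\Lambda$. To time the phases, a spare tape carries a block of $m$ marks. Its head crosses the block at one cell per $\Lambda$ steps, and on reaching the blank beyond it, adds a mark and turns round. Meanwhile the other tapes increase a binary counter to $m$, decide whether $m\in D$, and erase their work. The answer is kept in the state until the phase ends. This takes $O(m^{0.9})$ steps, so it fits in every phase if $\Lambda$ is large.

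Apply Lemma \ref{lem:queue} to $\cal T$, and let $Q_1$ consist of the control states that record the answer ``yes''. Put
\[
j(m)=\Lambda m(m+1)/2,\qquad N(m)=j(m)\big(j(m)+1\big)+2.
\]
Then $q_{N(m)-2}\in Q_1$ if and only if $m\in D$. Apply Proposition \ref{prop:sim} with $Q_2=\emptyset$ and $\varepsilon=\gamma^2/2$, and then Lemma \ref{lem:arm} with initial state $o_0$. This gives a single arm whose index under ${\cal M}_{\{N(m)\}}$ exceeds $1/2$ exactly when $m\in D$. The map $m\mapsto N(m)$ is computable in time polynomial in $\log m$, which proves hardness. Since $N(m)=O(m^4)$, an algorithm with $O(N^{1/5})$ steps would decide $D$ in time $O(m^{0.8})$, a contradiction.

(b) Apply Lemma \ref{lem:arm} to the universal data with $\varepsilon=\gamma^2/2$, and start at $o_0$. Let $C^{(n)}$ be the value $C(1/2)$ under the calendar ${\cal M}_{\{n\}}$. The value of $N$ is known before the first positive feasible time, so the stopping rule can be optimized separately for each value. Thus $C(1/2)=\sum_{n\geq2}2^{1-n}C^{(n)}$. By Proposition \ref{prop:sim}(a) and (b), all terms are nonnegative, and one is positive exactly when $\cal U$ accepts. Relation \eqref{eq:sign} still holds, so $(\dagger)$ completes the proof.
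\end{proof}

\begin{remark}
For $A=\{N\}$, the vector $u_0$ results from $N-1$ applications of $u\mapsto(Bu+c^0)^+$ to a vector that does not depend on $N$. This is backward induction for a finite-horizon stopping problem with a terminal reward. So the EXPTIME-hardness of Balaji et al.\ (2019) persists for one fixed process with a fixed terminal reward, in which the only choice is whether to stop and the only input is the horizon.
\end{remark}

A postponement cancels one feasible time and adds another. Part (a) needs both changes. The proof below follows the sign abstraction that Varonka and Watanabe (2025) use for iterates comparable with the fixed point of a Bellman operator.

\begin{proposition}\label{prop:onesided}
Fix a finite-state arm and a number $\theta$. Under the calendars ${\cal M}_\emptyset\setminus\{2N\}$, the sign of $\nu-\theta$ is eventually periodic in $N\geq1$. The same holds under the calendars ${\cal M}_\emptyset\cup\{2N+1\}$.
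\end{proposition}

\begin{proof}
Let $v^*$ be the fixed point of the monotone contraction $Fv=(L^2v)^+$, and let $g=L^2v^*$, so that $v^*=g^+$. The vector $v=V_{2N}$ does not depend on $N$. In the first case $v=g\leq v^*$, and in the second $v=(L((Lv^*)^+))^+\geq v^*$. Hence the vectors $\Delta_k=F^kv-v^*$ are all nonpositive or all nonnegative. They tend to zero and satisfy
\[
\Delta_{k+1}=(g+\gamma^2P^2\Delta_k)^+-g^+.
\]
For large $k$ this reads $\Delta_{k+1}=\gamma^2\Pi P^2\Delta_k$, where $\Pi$ is the coordinate projection onto $\{g>0\}$ in the first case and onto $\{g\geq0\}$ in the second. No cancellation can occur, so the support of $\Delta_k$ determines that of $\Delta_{k+1}$. The supports are therefore eventually periodic.

Now $C(\theta)=g(i_0)+\gamma^2(P^2\Delta_{N-1})(i_0)$. If $g(i_0)\neq0$, its sign is eventually constant. Otherwise its sign is determined by the support of $\Delta_{N-1}$.
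\end{proof}

\subsection{A standard job}\label{sec:job}

A standard job has a random processing time $S\in\mathbb N$ and pays one unit on completion. Let $(Z_t)$ be an observed finite Markov chain with rational transitions that runs on the job's clock and is independent of $S$. Let $U$ be a set of its states containing the initial state. The unfinished job may be preempted at the integer time $t$ exactly when $Z_t\in U$. In the normalization of \eqref{eq:index}, with the reward credited to the last unit of processing, its index is
\[
\nu=\sup_\tau\frac{\E\big[\gamma^{S-1}1_{\{S\leq\tau\}}\big]}{\E\big[\sum_{t<\tau\wedge S}\gamma^t\big]}.
\]
Here $\tau$ ranges over the positive stopping times of $Z$ with $Z_\tau\in U$ on $\{\tau<\infty\}$. These suffice, because until completion the only information is $Z$ and the fact that the job is unfinished. In this subsection the undiscounted case $\gamma=1$ is also allowed.

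\begin{theorem}\label{thm:job}
For each rational $\gamma\in(0,1]$ there is a distribution of $S$ such that no algorithm decides, given the chain $Z$ and the set $U$, whether $\nu>1/2$. The probabilities $\Pr(S>t)$ are rational, are computable from $t$, and lie between $\frac342^{-t}$ and $\frac542^{-t}$.
\end{theorem}

\begin{proof}
Let $A$ be the set of positive squares, and put $\rho=\gamma/4$, $H=4\rho^{-2}$ and $\eta=1/(16H)$. Define $g$, with values in $[0,H]$, by
\[
g(3n-3)=1,\qquad g(3n-2)=4\rho^{-1}a_n,\qquad g(3n-1)=4\rho^{-2}(1-a_n)\qquad(n\geq1).
\]
Set $\Pr(S>t)=2^{-t}\phi_t$, where $\phi_0=1$ and
\[
\phi_{t+1}=\phi_t-2^{1-t}\eta\big(\rho g(t+1)-g(t)\big).
\]
Then $|\phi_t-1|\leq4\eta H=1/4$. So $2^{-t}\phi_t$ decreases to zero and defines a distribution with the stated properties. By construction,
\[
\gamma^t\Big(\Pr(S=t+1)-\tfrac12\Pr(S>t)\Big)=\eta\big(\rho^{t+1}g(t+1)-\rho^tg(t)\big).
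\]
Sum over $t<\tau$ and use the independence of $S$ and $Z$. The numerator in the index minus half the denominator equals $\eta\,(\E[\rho^\tau g(\tau)]-1)$, where $\rho^\tau g(\tau)=0$ on $\{\tau=\infty\}$. Hence
\begin{equation}\label{eq:job}
\nu>1/2\iff\sup_\tau\E\big[\rho^\tau g(\tau)\big]>1.
\end{equation}

Take the universal data with $\varepsilon=\rho^3/4$. Multiply $c^0$ and $c^1$ by one positive rational so that their entries lie in $[-1/4,1/4]$. This multiplies $u_n$ and $R$ by the same number. Put
\[
\pi_i^a=\frac14\Big(1-\sum_jB_{ij}+c_i^a\Big)\in\Big[\frac18,\frac5{16}\Big],\qquad a=0,1.
\]
The chain $Z$ starts at $o_1$. Its states include the set $I\subset U$ and an absorbing state $\partial\notin U$, in which the job must run to completion. From $i\in I$ it enters one of the following deterministic paths through new states.
\begin{itemize}
\item With probability $B_{ij}/\rho^3$, it visits two states outside $U$ and then $j\in I$.
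\item With probability $\pi_i^1$, it visits one state in $U$ and then $\partial$.
\item With probability $\pi_i^0$, it visits one state outside $U$, one state in $U$, and then $\partial$.
\end{itemize}
These probabilities add up to at most $1/4+5/8<1$. With the remaining probability it moves directly to $\partial$.

For the stopping problem in \eqref{eq:job}, let $1+\tilde u_n(i)$ be the optimal value from state $i\in I$ at time $3n$, discounted to that time and with immediate stopping allowed. Since $g\geq0$, on the last two kinds of path it is optimal to stop at the only opportunity. So continuing from $i$ at time $3n-3$ is worth
\[
\sum_jB_{ij}\big(1+\tilde u_n(j)\big)+4\pi_i^1a_n+4\pi_i^0(1-a_n)=1+\big(B\tilde u_n+c^{a_n}\big)_i,
\]
while stopping is worth $1$. Thus $\tilde u_n$ is the bounded solution of \eqref{eq:rec}, and the supremum in \eqref{eq:job} equals $1+R(o_1)$. By Proposition \ref{prop:sim}(c), it exceeds $1$ exactly when $\cal U$ accepts. Now apply $(\dagger)$.
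\end{proof}

\section{Conclusions}\label{sec:concl}

The index theorem of Bao, Cai and Wu reduces an RMAB process to one stopping problem per arm. We have shown that each such problem can carry out an arbitrary computation, even with finitely many states and a calendar that differs only rarely from the even integers. So the optimality of the index rule survives switch restrictions, but its exact computability does not. Exact index comparison is likewise undecidable for standard jobs with Markovian restrictions on preemption.

Our arms rely on exact ties between stopping and continuing, and we have not tried to minimize their number of states. The differences between the indices are exponentially small in the length of the simulated computation. Some such smallness is unavoidable by Lemma \ref{lem:upper}(a). For general calendars one must therefore settle for approximation, while eventually periodic postponements admit exact polynomial-time comparison.

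Two cases are left open. One is that of aperiodic sets of postponements with bounded gaps, such as the set given by the Thue--Morse sequence. The other is that of arms driven by continuous-time Markov chains with rational generators, to which the exact identities of Section \ref{sec:sim} do not directly transfer.

\end{document}
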